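# THE COST OF A RELU LABEL IN REAL ARITHMETIC: A LIFTING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the activation labels of a batch can be obtained more cheaply than the matrix products whose signs they are. We consider randomized algorithms with unit-cost real arithmetic and comparisons, on inputs of unbounded precision. Our main result is a lifting theorem. On a family of integer instances, in the limit of long entries, an algorithm of cost $t$ on any number of independent $n\times n$ products is simulated by one that reads only $6t/n^{\omega-2}$ of their signs. Guessing 51% of the signs of a product therefore costs $\Omega(n^\omega)$. For networks of depth $L\ge2$ and width $d$ and batches of size $2\le B\le d$, four tasks each cost $L$ matrix products in the worst case, up to a factor $d^{o(1)}$: guessing 51% of the labels, checking proposed labels, deciding whether the batch lies in one linear region, and approximating the output to any fixed relative error below one. For almost every fixed network, labeling a worst-case batch costs at least one product even after unlimited preprocessing. The dependence on depth for $B>d$ remains open.

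## 1 INTRODUCTION

The label of an input to a rectified-linear (ReLU) network records which hidden units it activates. Anonymous (2027), cited below as [A], reduces the evaluation of a batch to finding its labels, and shows that both can be done with one matrix product per layer. The unconditional lower bound for labeling in [A] is the size of the output.

That paper leaves three questions about the gap:

- Is the sign pattern of a product cheaper than the product (Remarks B.6 and B.7)?
- Can the $L$ rounds of labeling share their work (Remarks B.13 and B.14)?
- Are there ill-conditioned networks on which no approximate method helps (Remarks C.5 and C.12)?

There is reason to hope for savings, because small amounts of information about a product can be cheap. The identity $UV=C$ for $n\times n$ matrices is tested in $O(n^2)$ operations with randomness (Freivalds, 1979), and deterministically when the entries are integers (Korec & Wiedermann, 2014).

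We show that neither randomness nor integrality helps with signs. Every sign has a price, and an algorithm must pay it whatever question about the signs it is asked. In the model of [A], this answers the first and third questions, and it answers the second for batches no larger than the width.

### 1.1 Our Results

Let $\mathrm{MM}(a,b,c)$ be the arithmetic cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and let $\rho(a,b,c)$ be the asymptotic rank of that product. For polynomially bounded dimensions the two agree up to a subpolynomial factor, and $\rho(n,n,n)=n^\omega$. All our lower bounds concern randomized computation trees (Section 2.1). They restrict neither degree nor memory, and they use inputs of unbounded length.

**Theorem 1.1** (Lifting; informal version of Theorem 3.2 and Corollary 3.7). *There are random integer $n\times n$ matrices $U_\ell,V_\ell,C_\ell$, for $\ell=1,\dots,r$, such that the differences $C_\ell-U_\ell V_\ell$ have any prescribed sign pattern $s$. As the entries grow, the answer of any algorithm of cost $t$ with finitely many possible answers converges in law to that of an algorithm which reads at most $6t/n^{\omega-2}$ coordinates of $s$.*

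Every randomized query lower bound thus becomes an arithmetic one, multiplied by $n^{\omega-2}/6$. For a single product we also find the cost of every possible advantage over random guessing.

**Theorem 1.2** (Signs versus products; informal version of Theorem A.1). *Let $1\le k\le n^2$ and $q=\lceil\sqrt k\rceil$. The least cost of guessing, in expectation, $(n^2+k)/2$ signs of $C-UV$ for all integer $n\times n$ matrices is $\mathrm{MM}(q,n,q)\,n^{\pm o(1)}$, when output is free. Guessing any fixed fraction above one half costs $\Omega(n^\omega)$.*

So the best strategy is to compute one square block exactly and flip coins elsewhere. Planting an independent product in each layer gives the result for networks.

**Theorem 1.3** (Depth; informal version of Theorem B.1). *Let the weights be part of the input, and let $L,B\ge2$. Each of the following has worst-case cost $\Omega(L\,\rho(d,d,\min(B,d)))$:*

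- *guessing a fixed fraction above one half of the label bits;*
- *checking proposed labels;*
- *deciding whether the batch lies in one region;*
- *evaluating the batch to a fixed relative Frobenius error $\varepsilon<1$.*

*This holds for integer networks whose layers all have stable rank at most $2$. For $B\le d$ it is tight up to $d^{o(1)}$ at every depth.*

Those networks are built for the purpose. The cost of one product is also necessary for typical networks, including Gaussian ones.

**Theorem 1.4** (Fixed networks; informal version of Theorem C.1). *Let $L,d\ge2$. For almost every first-layer matrix, labeling a worst-case batch takes $\Omega(\rho(d,d,B))$ operations, even if the algorithm depends arbitrarily on the network.*

Table 1: Lower bounds for $2\le B\le d$, with $\rho=\rho(d,d,B)$. Theorem B.2 of [A] gives the upper bound $L\rho\,d^{o(1)}$ in every row.

| Task | In [A] | This paper |
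|---|---|---|
| Guess 51% of the label bits | $\Omega(LBd)$, the output size | $\Omega(L\rho)$ |
| Check labels, or test for one region | not treated | $\Omega(L\rho)$ |
| Approximate the output | one Boolean product, for entrywise error | $\Omega(L\rho)$ |
| Label through almost any fixed network | $\Omega(LBd)$, the output size | $\Omega(\rho)$ |

### 1.2 Our Techniques

**Tests as queries.** We give the entries of the residual $e=C-UV$ sizes $M^{\theta_j}$, with rationally independent exponents. As $M\to\infty$, every tested function is dominated by one monomial in $e$. Its sign depends only on the signs of the residuals in that monomial, so the computation becomes a query algorithm.

**Charging for the queries.** One test can involve many residuals, so counting tests is not enough. We combine the logarithms of all the tests on a path into one function $G$. If $k$ residuals were queried, the Hessian of $G$ in $e$ is large in $k$ independent directions. The cubic Taylor coefficients of $G$ in the original variables then approximate $k$ independent linear combinations of the entries of a matrix product. Those coefficients have tensor rank at most six times the length of the path.

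**No cheap subspace.** We cannot control which $k$ combinations appear. We show that any $k$ of them carry their proportional share of the asymptotic rank, even when they mix different layers.

### 1.3 Other Related Work

The closest result is that of Chen (2026): a deterministic tree of cost $t$ that verifies a bilinear map on all real inputs yields border rank at most $30t$. It already implies a matrix-multiplication lower bound for deterministic, exact labeling of real inputs. Like that proof, ours reads a tensor from mixed derivatives along one path. The reduction from verification cannot give a superquadratic bound for randomized algorithms or integer inputs, because of the two algorithms cited above. Nor does it address partly correct answers. The link between decision complexity and approximative complexity goes back to Lickteig (1990), and Bürgisser et al. (1993) study randomized membership tests.

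Reading the sign of a test from its leading monomial at separated scales is an idea of Grigoriev et al. (1996) and Grigoriev & Karpinski (1997). They use it for randomized lower bounds on hyperplane arrangements. Lemma 3.4 is a third-order form of the truncation argument of Strassen (1973), and it plays the role of the theorem of Baur & Strassen (1983). The substitution in Lemma 3.6 comes from the partial matrix multiplication of Schönhage (1981). The form of our main statement is borrowed from query-to-communication lifting (Göös et al., 2017).

Saha et al. (2026) combine derivatives with Schönhage's inequality to prove a direct sum theorem for circuits that evaluate transformers exactly. We use the same inequality for depth, but our algorithms branch and may return only one bit.

It is now known that $\omega\le9/4$ (OpenAI, 2026). Chen (2026) cites a later preprint announcing equality, which would make the price of a sign $n^{1/4}$. None of our proofs uses a value of $\omega$.

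### 1.4 Discussion

For $B\le d$, location and evaluation have the same worst-case cost up to $d^{o(1)}$, although [A] separates them on individual networks. Labels that are merely suspected, such as those cached from a nearby batch, are in the worst case as costly to confirm as to recompute.

If $\omega>2$, long inputs are necessary for these conclusions. In this model, standard digit packing multiplies $d\times d$ matrices of $p$-bit integers in $O(d^2(p+\log d))$ operations (Proposition D.1). Our results are therefore not bit-complexity bounds. The same packing makes Boolean products nearly quadratic, so the Boolean reductions of [A] could not have given our bounds.

Packing also completes the answer on conditioning. Unless $\omega=2$, the condition number $\kappa$ cannot be dropped from the approximation bound of [A]. In this model, however, a logarithmic dependence on it suffices.

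### 1.5 Open Problems

**Large batches.** For $B>d$ we prove $\Omega(Ld^\omega+\rho(d,d,B))$ for labeling, which can fall short of $L\rho(d,d,B)$. Our method needs one free input for each independent sign, and an instance has only $O(Ld^2+Bd)$ inputs.

**Precision.** We give no rate of convergence in the lifting theorem. Do entries with polynomially many bits suffice?

### 1.6 Paper Organization

Section 2 gives the model and the facts we import. Section 3 proves the lifting theorem. Appendices A, B and C apply it to one product, to deep networks and to fixed networks. Appendix D gives the upper bounds at low precision.

## 2 PRELIMINARIES

### 2.1 The Computational Model

A *computation tree* is a finite tree of product, quotient and test nodes. An *operand* of a node is any real affine function of the inputs and of the values computed above that node. A test branches on whether its operand is negative, zero or positive. A leaf returns an element of a fixed finite set, or a list of operands. Division by zero returns a special answer that counts as wrong. A *randomized algorithm of cost $t$* is a Borel probability distribution on trees of depth at most $t$.

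An algorithm that makes at most $t$ operations in the model of [A], with or without random numbers, has cost at most $t$ here. Neither model has a rounding instruction. In ours, substituting affine functions for the inputs does not increase the cost.

A *query algorithm* is a randomized procedure that adaptively reads coordinates of $s\in\{\pm1\}^m$. Write $s^0=(-1,\dots,-1)$, and call the $m$ strings with exactly one $+1$ its *neighbors*.

**Fact 2.1.** *Let a query algorithm read at most $k$ coordinates.*

1. *For uniform $s$, its guess for $s_j$ is correct with probability at most $(1+p_j)/2$, where $p_j$ is the probability that it reads $s_j$. Moreover $\sum_jp_j\le k$.*
2. *If it distinguishes $s^0$ from every neighbor with error at most $1/3$, then $k\ge m/3$.*

*Proof.* An unread coordinate is uniform given the run, which proves the first part. For the second, on $s^0$ each coordinate must be read with probability at least $1/3$. □

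### 2.2 Networks and Tensors

Write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max(z,0)$. A network of depth $L$ and width $d$ has matrices $W_\ell\in\mathbb R^{d\times d}$ and biases $b_\ell\in\mathbb R^d$. On input $z_0$ it computes $h_\ell=W_\ell z_{\ell-1}+b_\ell$ and $z_\ell=\sigma(h_\ell)$, and it returns $f(z_0)=h_L$. The *label* of $z_0$ consists of the $N=(L-1)d$ bits $\mathbb 1(h_{\ell j}>0)$ with $\ell<L$. Inputs with equal labels form a *region*. A batch is a matrix $X\in\mathbb R^{d\times B}$, and $f(X)$ is its matrix of outputs. The stable rank of $W$ is $\|W\|_F^2/\|W\|_2^2$.

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. Its *border rank* $\underline{\mathrm R}$ is the least $r$ for which it is a limit of forms of rank at most $r$. We allow complex coefficients. Border rank does not increase under limits or under linear substitutions within each group, and it is submultiplicative under tensor products.

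For a bilinear map $\varphi$ into $\mathbb R^m$ and a subspace $\Lambda\subseteq\mathbb R^m$, let $\varphi|_\Lambda$ be the form $\langle y,\varphi(u,v)\rangle$ with $y\in\Lambda$. Let $r\odot\langle a,b,c\rangle$ denote $r$ independent products of an $a\times b$ matrix by a $b\times c$ matrix. Set
$$\rho(a,b,c)=\lim_{h\to\infty}\operatorname{rank}\bigl(\langle a^h,b^h,c^h\rangle\bigr)^{1/h}.$$

**Fact 2.2** (Schönhage, 1981; Lotti & Romani, 1983; see Bürgisser et al., 1997, Chapter 15).

1. *The function $\rho$ is symmetric and nondecreasing, with $ab\le\rho(a,b,c)\le abc$ and $\rho(n,n,n)=n^\omega$. It satisfies $\rho(aa',bb',cc')\le\rho(a,b,c)\rho(a',b',c')$ and $\rho(a^h,b^h,c^h)=\rho(a,b,c)^h$.*
2. $\underline{\mathrm R}(r\odot\langle a,b,c\rangle)\ge r\,\rho(a,b,c)$.
3. *For $a,b,c\le n^{O(1)}$, we have $\mathrm{MM}(a,b,c)=\rho(a,b,c)\,n^{\pm o(1)}$.*

In particular, multiplying one dimension by a positive integer $j$ multiplies $\rho$ by at most $j$.

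## 3 THE LIFTING THEOREM

We prove the simulation for an arbitrary bilinear map and then specialize it to matrix products.

### 3.1 The Instances

Let $\varphi:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ be bilinear with integer coefficients. An input is a triple $(u,v,w)$, and its *residual* is $e=w-\varphi(u,v)$. Fix $\theta_1,\dots,\theta_m\in(0,1)$ such that $1,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$.

**Definition 3.1.** For a positive integer $M$, a point $z\in[1,2]^{p+q}$ and $s\in\{\pm1\}^m$, the integer input $I_M(z,s)$ is given by
$$(u,v)=\lfloor Mz\rfloor,\qquad e_j=s_j\lceil M^{\theta_j}\rceil,\qquad w=\varphi(u,v)+e.$$

**Theorem 3.2** (Lifting). *Let $\mathcal A$ be a randomized algorithm of cost $t$ on inputs $(u,v,w)$, with finitely many possible answers. There is a query algorithm $\mathcal Q$ with the following properties.*

1. *For every $s$, and for $z$ uniform, the law of $\mathcal A(I_M(z,s))$ converges to that of $\mathcal Q(s)$ as $M\to\infty$.*
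2. *If a run of $\mathcal Q$ reads $k\ge1$ coordinates, then $\underline{\mathrm R}(\varphi|_\Lambda)\le6t$ for some subspace $\Lambda$ of dimension $k$.*

The proof uses three lemmas. In all limits, everything except $M$ is fixed.

### 3.2 Leading Terms

We write functions of the input in the coordinates $(u,v,e)$. Let $\partial_j$ be the derivative in $e_j$, and let $\partial_u$ and $\partial_v$ stand for the derivative in any one coordinate of $u$ and of $v$.

Give each coordinate of $u$ and $v$ weight $1$, and give $e_j$ weight $\theta_j$. By rational independence, monomials of equal weight have the same exponents in $e$ and the same total degree in $(u,v)$. The terms of greatest weight $\operatorname{wt}(P)$ in a nonzero polynomial $P$ therefore sum to
$$P^\sharp(u,v)\,e^{\alpha(P)},$$
where $P^\sharp$ is a nonzero homogeneous polynomial and $\alpha(P)\in\mathbb Z_{\ge0}^m$.

**Lemma 3.3.** *Suppose $P^\sharp(z)\ne0$, and put $\alpha=\alpha(P)$. Along $I_M(z,s)$,*
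$$M^{-\operatorname{wt}(P)}P\to P^\sharp(z)\,s^\alpha, \tag{1}$$
*and $G=\log|P|$ satisfies*
$$e_ie_j\,\partial_i\partial_jG\to-\alpha_j\mathbb 1(i=j),\qquad e_j\,\partial_j\partial_u\partial_vG=O(1/M). \tag{2}$$

*Proof.* We have $(u,v)/M\to z$ and $e_j/M^{\theta_j}\to s_j$. This gives (1), and shows that every monomial of weight $x$ is $O(M^x)$.

The operator $D_j=e_j\partial_j$ multiplies each monomial by its exponent in $e_j$. Hence $D_jP/P\to\alpha_j$ and $D_iD_jP/P\to\alpha_i\alpha_j$. It follows that $D_jG\to\alpha_j$ and $D_iD_jG\to0$. The identity $e_ie_j\partial_i\partial_j=D_iD_j-\mathbb 1(i=j)D_j$ gives the first part of (2).

By the chain rule, $D_j\partial_u\partial_vG$ is a linear combination of products of ratios $\Theta P/P$, where each $\Theta$ composes some of the operators $D_j,\partial_u,\partial_v$. None of the three raises weight, so every ratio is $O(1)$. In each product one ratio involves $\partial_v$, which lowers weight by $1$. That ratio is $O(1/M)$. □

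### 3.3 From a Path to a Tensor

A *step* is a product, a quotient, or an application of $\log|\cdot|$. A sequence of steps is *valid* at a point if no divisor and no argument of a logarithm vanishes there.

**Lemma 3.4.** *Let $F(\mu,\nu,\eta)$ be computed from three groups of variables by $t$ steps valid at the origin. Affine combinations, and analytic functions of $\mu$ alone, may be used freely. Then the part of the Taylor series of $F$ that is linear in each group has rank at most $6t$.*

*Proof.* Write $f_i$ for the homogeneous part of degree $i$ of a series $f$. Attach to each step a product of two linear forms: $f_1g_1$ to $h=fg$, $h_1g_1$ to $h=f/g$, and $f_1^2$ to $h=\log|f|$. Let $\mathcal I$ be the ideal generated by these products $q_1,\dots,q_t$ and by the quadratic monomials in $\mu$.

We claim that $h_2,h_3\in\mathcal I$ for every computed $h$. This holds for the variables and for functions of $\mu$, and affine combinations preserve it. For a product,
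$$h_2=f_0g_2+f_1g_1+f_2g_0,\qquad h_3=f_0g_3+f_1g_2+f_2g_1+f_3g_0.$$
For a quotient, apply these identities to $f=hg$ and solve for $h_2$ and then $h_3$, using $g_0\neq0$. For a logarithm,
$$h_2=\frac{f_2}{f_0}-\frac{f_1^2}{2f_0^2},\qquad h_3=\frac{f_3}{f_0}-\frac{f_1f_2}{f_0^2}+\frac{f_1^3}{3f_0^3}.$$
The claim follows by induction.

Thus $F_3=\sum_i l_iq_i$ for linear forms $l_i$, up to terms of degree at least two in $\mu$. Each $l_iq_i$ is a product of three linear forms. Its trilinear part is a sum of six rank-one terms, one for each assignment of the factors to the groups. □

The next lemma finds $\varphi$ inside this trilinear part.

**Lemma 3.5.** *Take a sequence of inputs indexed by $M$, with $\|e\|_\infty=o(M)$. Let $G$ be computed from $(u,v,w)$ by $t$ steps valid at these inputs, with affine combinations and analytic functions of $u$ free. Suppose $G$ satisfies (2) for a real vector $\alpha$ with exactly $k\ge1$ nonzero entries. Then $\underline{\mathrm R}(\varphi|_\Lambda)\le6t$ for some $\Lambda$ of dimension $k$.*

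*Proof. The perturbation.* Replace the $M$-th input by
$$\bigl(u+\mu,\ \ v+\nu,\ \ w+\varphi(\mu,v)+\varphi(u,\nu)+\eta\bigr).$$
This is affine in $(\mu,\nu,\eta)$, and its residual is $e+\eta-\varphi(\mu,\nu)$. So Lemma 3.4 applies to $G(u+\mu,v+\nu,e+\eta-\varphi(\mu,\nu))$. The trilinear part of this function is
$$\sum_{a,b,j}\frac{\partial^3G}{\partial u_a\,\partial v_b\,\partial e_j}\,\mu_a\nu_b\eta_j\;-\;\sum_{i,j}(\partial_i\partial_jG)\,\varphi_i(\mu,\nu)\,\eta_j, \tag{3}$$
and it has rank at most $6t$.

*Rescaling.* Let $J$ be the support of $\alpha$. Substitute $\eta_j=e_j\zeta_j$ for $j\in J$, and $\eta_j=0$ otherwise. By the second part of (2), the form (3) becomes
$$\langle K_M\zeta,\varphi(\mu,\nu)\rangle+O(1/M),\qquad (K_M)_{ij}=-e_j\,\partial_i\partial_jG\quad(i\in[m],\ j\in J),$$
where the error is coefficientwise. By the first part of (2), $\operatorname{diag}(e)K_M$ converges to the columns of $\operatorname{diag}(\alpha)$ indexed by $J$. These columns are independent. Hence there is $c_0>0$ such that, for all large $M$ and all $\zeta$,
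$$\|K_M\zeta\|\ge c_0\|\zeta\|/\|e\|_\infty.$$

*The limit.* Factor $K_M=Y_MR_M$, where $Y_M$ has $k$ orthonormal columns and $R_M$ is square. Then $\|R_M^{-1}\|_2\le\|e\|_\infty/c_0=o(M)$. Substituting $\zeta=R_M^{-1}y$ gives a form
$$\langle Y_My,\varphi(\mu,\nu)\rangle+o(1)$$
of rank at most $6t$. Along a subsequence, $Y_M$ converges to a matrix with orthonormal columns. Its column space is the required $\Lambda$. □

### 3.4 The Simulation

*Proof of Theorem 3.2. The query algorithm.* The algorithm $\mathcal Q$ draws a tree from $\mathcal A$ and draws $z$. Until a path divides by an identically zero function, each of its operands is a rational function $g=P/P'$ of $(u,v,e)$. Fix such a representation for each operand, and put $\alpha(g)=\alpha(P)-\alpha(P')$ when $g\ne0$. Almost surely, $z$ is not a zero of $P^\sharp$ for any of these finitely many nonzero numerators and denominators. On the remaining null event, $\mathcal Q$ stops without a query.

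Otherwise $\mathcal Q$ walks down the tree:

- At an identically zero divisor it returns the special answer.
- At an identically zero test it takes the zero branch.
- At any other test $g=P/P'$ it reads every $s_j$ with $\alpha(g)_j\ne0$. It then follows the sign of $s^{\alpha(g)}P^\sharp(z)/P'^\sharp(z)$.

By (1), for all large $M$ no nonzero operand vanishes at $I_M(z,s)$, and the tree follows this same path. Dominated convergence over the tree and $z$ gives the first property.

*The number of queries.* Let $g_1,\dots,g_h$ be the nonzero tests of a run. The set $J$ of coordinates read is the union of the supports of the $\alpha(g_i)$. Choose reals $\lambda_i$ so that $\alpha=\sum_i\lambda_i\alpha(g_i)$ has support exactly $J$. Only finitely many hyperplanes must be avoided. Set
$$G=\sum_i\lambda_i\log|g_i|.$$
The products and quotients on the path, with one logarithm for each nonzero test, compute $G$ in at most $t$ steps. These steps are valid at $I_M(z,s)$ for large $M$. By Lemma 3.3 and linearity, $G$ satisfies (2) with this $\alpha$. Since every $\theta_j<1$, Lemma 3.5 gives the second property. □

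### 3.5 The Price of a Sign

It remains to show that matrix products have no cheap subspace. Write $H_a=\sum_{i\le a}1/i$.

**Lemma 3.6.** *Let $\varphi=r\odot\langle a,b,c\rangle$ and $\dim\Lambda=k\ge1$. There are positive integers $r'\le r$, $a'\le a$ and $c'\le c$ with*
$$r'a'c'\ge\frac{k}{H_aH_c},\qquad \underline{\mathrm R}(\varphi|_\Lambda)\ge r'\rho(a',b,c'). \tag{4}$$
*Moreover,*
$$\underline{\mathrm R}(\varphi|_\Lambda)\ge k\,\frac{\rho(a,b,c)}{ac}. \tag{5}$$

*Proof. Passing to coordinates.* Scale row $i$ of the $\ell$-th left factor by $\delta^{(\ell a+i)c}$, and scale column $j$ of every right factor by $\delta^j$. The outputs are then scaled by a diagonal matrix $\Delta_\delta$ whose exponents are all distinct, and $\varphi|_{\Delta_\delta\Lambda}$ is isomorphic to $\varphi|_\Lambda$.

Order the output positions by exponent, and take a basis of $\Lambda$ whose first nonzero positions are distinct. Call this set of $k$ positions $S$. After rescaling, the images of the basis under $\Delta_\delta$ converge to the unit vectors of $S$ as $\delta\to0$. So $\underline{\mathrm R}(\varphi|_{\mathbb R^S})\le\underline{\mathrm R}(\varphi|_\Lambda)$.

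*Finding a box.* Let $r(i,j)$ count the products in which at least $i$ rows each contain at least $j$ positions of $S$. Then
$$k=\sum_{i\le a,\;j\le c}r(i,j)\le H_aH_c\max_{i,j}\ ij\,r(i,j).$$
Let $(a',c')$ attain the maximum, and put $r'=r(a',c')$. Keep $r'$ such products, $a'$ such rows in each, and $c'$ positions of $S$ in each of these rows.

Substitute $V_\ell=V'_\ell\Gamma$ for the right factors, where $\Gamma$ is a $c'\times c$ Vandermonde matrix with distinct nodes. Any $c'$ columns of $\Gamma$ are independent. The kept entries of each row are therefore an invertible linear image of the corresponding row of $U_\ell V'_\ell$. We obtain $r'\odot\langle a',b,c'\rangle$, and Fact 2.2 gives (4).

*Removing the logarithms.* We have $\rho(a,b,c)\le\lceil a/a'\rceil\lceil c/c'\rceil\rho(a',b,c')$. So (4) gives (5) up to a factor $4H_aH_c$. Apply this weaker bound to the subspace $\Lambda^{\otimes h}$ for $r^h\odot\langle a^h,b^h,c^h\rangle$:
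$$\underline{\mathrm R}(\varphi|_\Lambda)^h\ \ge\ \frac{\bigl(k\,\rho(a,b,c)/(ac)\bigr)^h}{4(1+h\ln a)(1+h\ln c)}.$$
Take $h$-th roots and let $h\to\infty$. □

Theorem 3.2 and (5) together give the form used in the applications.

**Corollary 3.7.** *For $\varphi=r\odot\langle a,b,c\rangle$, the query algorithm of Theorem 3.2 reads at most $6t\,ac/\rho(a,b,c)$ coordinates. For $a=b=c=n$ this is $6t/n^{\omega-2}$.*

## A SIGN PATTERNS VERSUS PRODUCTS

For one product, the lifting theorem is tight at every number of queries.

**Theorem A.1.** *For $1\le k\le n^2$, let $t(n,k)$ be the least cost of a randomized algorithm with the following guarantee: for all integer $n\times n$ matrices $U,V,C$, the expected number of bits $\mathbb 1((C-UV)_{ij}>0)$ that it guesses correctly is at least $(n^2+k)/2$. Then, with $q=\lceil\sqrt k\rceil$,*
$$t(n,k)\ge k\,n^{\omega-2}/6\qquad\text{and}\qquad t(n,k)=\mathrm{MM}(q,n,q)\,n^{\pm o(1)}.$$

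*Proof.* Apply Theorem 3.2, average the guarantee over $z$ and uniform $s$, and let $M\to\infty$. The query algorithm guesses at least $(n^2+k)/2$ coordinates correctly in expectation. By Fact 2.1, some run reads at least $k$ coordinates. Corollary 3.7 gives the first bound.

By (4), we also have $6t(n,k)\ge\rho(a',n,c')$ for some positive integers with $a'c'\ge k/H_n^2$. Put $q'=\lfloor\sqrt{a'c'}\rfloor$. Fact 2.2 gives
$$\rho(a',n,c')^2=\rho(a',n,c')\,\rho(c',n,a')\ge\rho(a'c',n^2,a'c')\ge\rho(q',n,q')^2.$$
Since $q/q'=O(H_n)$, we obtain $t(n,k)=\Omega(\rho(q,n,q)/H_n^2)$.

Conversely, compute and test one $q\times q$ block, and guess the other bits at random. This costs at most $\mathrm{MM}(q,n,q)+q^2$ and gets $(n^2+q^2)/2$ bits right in expectation. □

*Remark A.2 (Plain products).* The matrix $C$ can be absorbed into the factors, because all four blocks of
$$\begin{pmatrix}-U&I\\-U&I\end{pmatrix}\begin{pmatrix}V&V\\C&C\end{pmatrix}$$
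equal $C-UV$. Guessing a fraction $1/2+\gamma$ of the signs of a product of two $2n\times2n$ integer matrices thus requires $2\gamma n^2$ queries, and costs at least $\gamma n^\omega/3$.

## B DEPTH

We now plant one product in each hidden layer. Each batch point carries a selector, which lets it draw a fresh column from the weights at every layer.

**Theorem B.1.** *Fix $\gamma\in(0,1/2]$ and $\varepsilon\in[0,1)$. Let $L,B\ge2$ and $d\ge8/\gamma$, and put $n=\lfloor\gamma d/4\rfloor$ and $c=\min(B,n)$. Suppose a randomized algorithm of cost $t$, given a network of depth $L$ and width $d$ and a batch $X$ of $B$ points, does one of the following:*

1. *It guesses correctly, in expectation, at least a fraction $1/2+\gamma$ of the $BN$ label bits.*
2. *It decides whether proposed labels are all correct, with error at most $1/3$.*
3. *It decides whether the batch lies in one region, with error at most $1/3$.*
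4. *With probability at least $2/3$, it returns $\tilde Y$ with $\|\tilde Y-f(X)\|_F\le\varepsilon\|f(X)\|_F$.*

*Then*
$$t\ge\frac{\gamma}{12}(L-1)\,\rho(n,n,c)-2,$$
*which is $\Omega(L\,\rho(d,d,\min(B,d)))$ as $d\to\infty$. The algorithm need only work when all data are integers, no hidden pre-activation is zero, and every $W_\ell$ has stable rank at most $2$.*

*Proof.* Let $r=L-1$ and $\varphi=r\odot\langle n,n,c\rangle$, so that $m=rnc$. Write $I_M(z,s)$ as $(U_\ell,V_\ell,C_\ell)_{\ell\le r}$, and put $E_\ell=C_\ell-U_\ell V_\ell$. All entries of $U_\ell$, $V_\ell$ and $C_\ell$ are positive, those of $C_\ell$ being at least $nM^2-M$. Let $V_{r+1}$ be the $n\times c$ all-ones matrix.

*The network.* In each layer, reserve $c$ coordinates for a selector $y$, $n$ for an operand $o$, one for an accumulator $x$, and one for a dummy $x'$. Fill the rest with as many probe blocks of size $n$ as fit. There is at least one, and we write $p$ for the first. Fewer than $n$ coordinates remain idle. Thus at most $3n+1\le\gamma d$ coordinates lie outside the probes.

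In terms of its incoming values, hidden layer $\ell$ has these pre-activations:

| Coordinates | Pre-activation |
|---|---|
| selector | $y$ |
| operand | $V_{\ell+1}(y-\mathbf 1)$ |
| every probe block | $C_\ell(y-\mathbf 1)-U_\ell\,o$ |
| accumulator | $x+\mathbf 1^\top p$ |
| dummy | $K_\ell x'-1$ |
| idle | $-1$ |

The output layer returns $x+\mathbf 1^\top p$ in the accumulator, $K_Lx'$ in the dummy, and zero elsewhere.

Here $K_\ell$ is the sum of the absolute values of the other entries of $W_\ell$. So $\|W_\ell\|_F^2\le2K_\ell^2\le2\|W_\ell\|_2^2$. The signs of those other entries are known in advance, which makes $K_\ell$ an affine function of the instance.

*The batch.* Assign types $j\in[c]$ to the $B$ points cyclically. A point of type $j$ has $y=\mathbf 1+\delta_j$, $o=V_1\delta_j$, $x=1$ and all other coordinates zero, where $\delta_j$ is the $j$-th unit vector.

By induction, layer $\ell$ receives $y=\mathbf 1+\delta_j$, $o=V_\ell\delta_j$ and $x'=0$. Its probes therefore have pre-activation $E_\ell\delta_j$. The selector, operand and accumulator are strictly positive, and the dummy and idle units have pre-activation $-1$. The only nonzero output is
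$$1+\sum_{\ell\le r}\mathbf 1^\top\sigma(E_\ell\delta_j). \tag{6}$$

All weights, biases and batch entries are integers and are affine functions of the instance. So the algorithm becomes one of cost at most $t$ on $I_M(z,s)$. We show that each task, with at most two more tests, forces its query algorithm to read $k\ge\gamma m/2$ coordinates on some run.

*Guessing.* Each $s_j$ is the label of at most $(d/n)\lceil B/c\rceil\le2BN/m$ pairs of a unit and a point. Grant the algorithm all bits outside the probes. By Fact 2.1, on uniform $s$ the expected fraction of correct bits is at most $1/2+\gamma/2+k/m$. Hence $k\ge\gamma m/2$.

*Checking, and one region.* Propose the labels that belong to $s^0$. They are right for $s^0$ and wrong for every neighbor. Likewise, the batch lies in one region for $s^0$ and, since $c\ge2$, in two regions for every neighbor. In both cases Fact 2.1 gives $k\ge m/3\ge\gamma m/2$.

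*Approximating.* Let $\tilde h\in\mathbb R^B$ be the accumulator row of $\tilde Y$. Draw $\chi$ uniformly from $[-1,1]^B$, and use two tests to decide whether $|\langle\chi,\tilde h\rangle|\le2B$.

For $s^0$, (6) gives $\|f(X)\|_F=\sqrt B$. A successful run then has $\|\tilde h\|\le2\sqrt B$, and the inequality holds.

For a neighbor, $\|f(X)\|_F\ge\min_jM^{\theta_j}$, and a successful run has $\|\tilde h\|\ge(1-\varepsilon)\|f(X)\|_F$. The inequality then holds with probability at most $2B/\|\tilde h\|_\infty$, which tends to zero. The limiting query algorithm thus distinguishes $s^0$ from its neighbors with error at most $1/3$, and again $k\ge m/3$.

*The bound.* Corollary 3.7 gives $6(t+2)\ge(\gamma m/2)\,\rho(n,n,c)/(nc)$, which is the stated inequality. Finally, $\rho(d,d,\min(B,d))\le\lceil d/n\rceil^3\rho(n,n,c)$, and $d/n=O(1/\gamma)$. □

The batched forward pass solves all four tasks in $O(L\cdot\mathrm{MM}(d,d,B))$ operations. By Fact 2.2, Theorem B.1 is therefore tight up to $d^{o(1)}$ when $B\le d$.

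## C FIXED NETWORKS

In this appendix the batch is the only input. The trees, their distribution and their constants may depend arbitrarily on the network. We charge for every binary arithmetic operation and every comparison, as [A] does, so multiplication by a stored constant is no longer free.

We use two standard facts (Bochnak et al., 1998). The projection of a semialgebraic set is semialgebraic. If that projection has positive measure, the set has an analytic section over some nonempty open set.

**Theorem C.1.** *Let $L,d\ge2$ and $n=\lfloor d/2\rfloor$. Fix the biases and $W_2,\dots,W_L$ arbitrarily. For all $W_1$ outside a Lebesgue null set, the following holds for every $B$ and every $\gamma\in(0,1/2]$.*

*Suppose a randomized algorithm, on every real batch of $B$ points, guesses correctly in expectation a fraction $1/2+\gamma$ of the label bits of the first $n$ units of layer $1$. Then it performs at least $\gamma\rho(n,n,B)/3$ operations in the worst case. In particular, labeling with success probability $2/3$ takes at least $\rho(n,n,B)/18$ operations.*

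*Proof. The instances.* Write the top left $n\times2n$ block of $W_1$ as $(-U\ \ S)$. Outside a null set, $S$ is invertible. Let $b$ consist of the first $n$ biases. Use the batch whose first $n$ rows are $V$, whose next $n$ rows are $S^{-1}(C-b\mathbf 1^\top)$, and whose remaining row, if any, is zero. The first $n$ units then have pre-activations $e=C-UV$.

Choose $V$ and $e$ as in Definition 3.1, but leave $U$ fixed. Weights of monomials now refer only to $(V,e)$.

*Finitely many kinds of path.* Fix $B$ and $t$. A path of at most $t$ operations uses at most $2t$ constants. Replacing them by indeterminates $\chi$ leaves one of finitely many *shapes*. The usual rules for fractions, without cancellation, express each value and each tested difference as a quotient of polynomials in $(V,e)$. The coefficients are polynomials in $U$, $S^{-1}$ and $\chi$.

The *type* of $(U,S,\chi)$ for a shape records which of these coefficients are nonzero. It determines which divisors and tests vanish identically. It also determines $\alpha(g)$ for every other test $g$, and hence the union $J$ of their supports.

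Call a shape and type *cheap* if no divisor vanishes identically and
$$|J|\,\frac{\rho(n,n,B)}{nB}>6t. \tag{7}$$

*Cheap paths occur on a null set.* Fix a cheap shape and type. The pairs $(U,S)$ for which some $\chi$ has this type form a semialgebraic set. Suppose it has positive measure. By Fubini's theorem, so does its slice at some $S$. For that $S$ there is an analytic choice $\chi(U)$, of the given type, on an open set of matrices $U$.

Every numerator and denominator is now a polynomial in $(V,e)$ with coefficients analytic in $U$, and its set of monomials does not depend on $U$. Differentiation in $U$ therefore does not raise weight. That is the only property of $\partial_u$ used in Lemma 3.3.

Fix $U$ in the open set, any $s$, and a point $z$ at which no $P^\sharp$ vanishes. Form $G$ from the tests as in Section 3.4. It satisfies (2) for a vector with support $J$. It is computed in at most $t$ steps, because the batch is affine in $(V,C)$ and the constants $\chi(U)$ are analytic functions of $U$. Lemma 3.5 and (5) now contradict (7).

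*Conclusion.* Discard these null sets for all $B$, all $t$, and all cheap shapes and types. There are countably many. For any remaining network, run the simulation of Section 3.4 in the variables $(V,e)$, cutting a path just before any identically zero divisor. No path is cheap, so the query algorithm reads at most $6t\,nB/\rho(n,n,B)$ coordinates. By Fact 2.1 it must read at least $2\gamma nB$ on some run. This gives $t\ge\gamma\rho(n,n,B)/3$. The last claim is the case $\gamma=1/6$. □

## D LOW PRECISION AND THE CONDITION NUMBER

The following upper bounds use the classical packing of many integers into one; see Lürwer-Brüggemeier & Ziegler (2007, Observation 16) for a version with integer division. We include them to show what hard instances must look like.

For nonzero $f(X)$ and nonzero weight matrices, [A] defines
$$\xi=\sum_\ell\frac{\|W_\ell\|_F}{\|W_\ell\|_2},\qquad \kappa=\frac1{\|f(X)\|_F}\sum_\ell\Bigl(\prod_{j>\ell}\|W_j\|_2\Bigr)\|W_\ell\|_F\|Z_{\ell-1}\|_F,$$
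where $Z_\ell$ holds the activations of the batch. Suppose each product $WZ$ met in a forward pass is computed with Frobenius error at most $\delta\|W\|_F\|Z\|_F$, and $\delta\xi\le1$. Equations (23)–(25) of [A] show that the relative error of the output is then at most $3\delta\kappa$.

**Proposition D.1.** *Let $d\ge2$. The following hold in the model of [A].*

1. *Two $d\times d$ integer matrices with entries bounded by $2^p$ in absolute value can be multiplied in $O(d^2(p+\log d))$ operations.*
2. *Given $\Theta\ge\xi+3\kappa/\varepsilon$, a batch of $B\le d$ points can be evaluated to relative Frobenius error $\varepsilon$ in $O(Ld^2\log(d\Theta))$ operations.*

*Proof.* Call the matrices $W$ and $Z$. Let $K$ be the least power of two above $2d\,4^p$, and put $y=(1,K,\dots,K^{d-1})^\top$. Compute
$$W(Zy)+\tfrac K2(\mathbf 1^\top y)\mathbf 1$$
in $O(d^2)$ operations. The base-$K$ digits of its $i$-th entry are the numbers $(WZ)_{ij}+K/2$. Read the $d\log_2K$ bits of each entry from the top, with one comparison and $O(1)$ arithmetic operations per bit. This proves the first part.

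For the second part, pad the batch with zero columns in each product. Divide each nonzero factor by its largest absolute entry, and round to multiples of $2^{-p}$ by binary search. Multiply the rounded matrices by the first part, and undo the scaling. The Frobenius error is at most $2d^2\,2^{-p}\|W\|_F\|Z\|_F$. Some $p=O(\log(d\Theta))$ makes $\delta\le1/\Theta$, which suffices. □

*Remark D.2 (Conditioning is a real obstacle).* The networks of Theorem B.1 have $\xi\le\sqrt2\,L$. Take $L=2$, $B=d$ and $\varepsilon=1/2$. An approximate evaluator of cost $d^{2+o(1)}$ for all networks with $\xi\le2\sqrt2$, whatever their $\kappa$, exists if and only if $\omega=2$. Theorem B.1 gives one direction, and exact fast matrix multiplication gives the other.
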